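# Order-Sharp Inertial Thresholds for Block-Randomized Mirror Descent with Ill-Conditioned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial block-randomized mirror descent method of Liu, Wang, Cui and Xia, proposed for generalized tensor CP decomposition, extrapolates twice. It uses a weight $\alpha$ for the center of the Bregman distance and a weight $\beta$ for the gradient. Its analysis requires a safeguard on $\beta$ and the inequality $\kappa|\alpha-\beta|<1/2$, where $\kappa$ is the condition number of the kernel. We determine how far these requirements can be relaxed for the general nonconvex $N$-block model, with a stepsize that is a fixed fraction of $1/L$, with $\alpha$ bounded away from one, and with $\kappa$ at least a large multiple of $N$.

Without the safeguard, the thresholds are $\kappa|\alpha-\beta|\asymp\sqrt N$ and $\kappa\beta^2\asymp N$. With a safeguard whose level exceeds $\beta^2$ by a fixed margin, and $N\ge2$, they are $\kappa(\alpha-\beta)\asymp\sqrt N$ and $\kappa(\beta-\alpha)\asymp\max\{\sqrt N,\beta N\}$. Below the thresholds, unconstrained problems need $\mathcal O(\varepsilon^{-2})$ iterations. Above them, no dimension-free complexity bound exists for constant weights, even with exact gradients. For every horizon there is an instance with a fixed initial gap on which, with probability at least $0.9$, the gradient stays large and the objective grows linearly.

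**Keywords:** Mirror descent, Inertial methods, Randomized block updates, Relative smoothness, Lower bounds.

## 1 Introduction

Many factorization problems take the multi-block form

$$\min_{A_1,\dots,A_N}\ \Phi(A):=f(A_1,\dots,A_N)+\sum_{n=1}^N h_n(A_n),\tag{1}$$

with a smooth nonconvex loss $f$ and weakly convex regularizers $h_n$. In generalized CP decomposition the blocks are the factor matrices. The loss is often poorly suited to Euclidean steps, and one instead assumes that it is $L$-smooth relative to a kernel $\psi$ [2, 3]. Pu et al. [4] developed block-randomized mirror descent for this setting.

Liu, Wang, Cui and Xia [1] added inertia to that method. Their algorithm, iTableSMD, uses two extrapolation points, as does iPALM [5]. One point, with weight $\alpha$, centers the Bregman distance. The gradient is evaluated at the other, with weight $\beta$. Their $\mathcal O(\varepsilon^{-2})$ bound assumes that $\psi$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient ($\kappa$ is their $M_2$). It also places two restrictions on the weights. First, $\beta$ must pass a safeguard test of the type used in [6, 7]. Second, the stepsize rule of [1, Lemma 2] forces $\kappa|\alpha-\beta|<1/2$.

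The experiments in [1] observe neither restriction. They skip the test, use weights tending to $(3/5,4/5)$, and take the entropy kernel, for which $\kappa=\infty$. This raises the question of whether the restrictions belong to the proof or to the algorithm.

The closest earlier results give sufficient conditions. Hien, Gillis and Patrinos [8] treat two-point block methods with Bregman distances, and their condition also involves the product $\kappa\alpha$. Sun et al. [9] noted that, under uniform block sampling, momentum acts only when a block is drawn twice in a row. They used this to allow Euclidean heavy-ball weights up to $\sqrt N$.

On the negative side, cycles and divergence of Euclidean momentum methods are studied in [10, 11, 12]. The bounds in [13, 14] rule out accelerated rates for relatively smooth convex problems, but do not say which weights destroy convergence. We know of no earlier necessary condition on the two weights in terms of $\kappa$ and $N$. Table 1 compares the results.

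**Table 1.** Conditions on the inertial weights. Sharpness is up to constants, under the hypotheses of Corollary 1 and Theorem 2.

| Result | Kernel | Condition | Sharpness |
|---|---|---|---|
| Sun et al. [9] | Euclidean | $\beta=0$, $\alpha<\sqrt N$ | – |
| Hien et al. [8] | Bregman | $\beta+\kappa\alpha\lesssim1$ | – |
| Liu et al. [1] | Bregman | safeguard, $\kappa\lvert\alpha-\beta\rvert<1/2$ | – |
| This paper | Bregman | $\kappa\lvert\alpha-\beta\rvert\lesssim\sqrt N$, $\kappa\beta^2\lesssim N$ | yes |
| This paper | Bregman | safeguard, $\kappa(\alpha-\beta)\lesssim\sqrt N$, $\kappa(\beta-\alpha)\lesssim\max\{\sqrt N,\beta N\}$ | yes |

We prove three things.

1. The admissible gap in [1] can be enlarged by a factor of order $\sqrt N$. When $\beta>\alpha$, the safeguard allows a factor of order $\max\{\sqrt N,\beta N\}$. The resulting bound on the steps holds with weakly convex regularizers and variance-reduced estimators. For $h_n=0$ it also bounds the gradients.

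2. No further enlargement is possible, beyond constants, for fixed $\eta L$, for $\alpha$ bounded away from one and for large $\kappa/N$. This is our main result. Beyond the thresholds the objective can grow linearly for arbitrarily long. In particular, without the safeguard, heavy-ball inertia ($\beta=0$) is limited to order $\sqrt N/\kappa$, while Nesterov inertia ($\alpha=\beta$) is limited to order $\sqrt{N/\kappa}$.

3. Two small convex examples show related failures, one for a single block in dimension one and one for the entropy kernel.

The instances in item 2 are instances of model (1), not tensor decompositions, and their dimension grows with the horizon.

Section 2 collects the tools and Section 3 states the algorithm. Section 4 proves both sides of the thresholds. The examples are in Section 5, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Bregman distances

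**Definition 1.** For a differentiable function $\varphi$, let $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

We write $D=D_\psi$ and use the identity

$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla\psi(y)-\nabla\psi(z),x-y\rangle.\tag{2}$$

If $\psi$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, then

$$\tfrac12\|x-y\|^2\le D(x,y)\le\tfrac\kappa2\|x-y\|^2,\qquad\|\nabla\psi(x)-\nabla\psi(y)\|^2\le2\kappa D(x,y).\tag{3}$$

### 2.2 Smooth interpolation

The next lemma is known in substance [15, 16]. Interpolation with a lower bound was used for complexity lower bounds by Drori and Shamir [17]. We give a proof because we need the formula for the gradient.

**Lemma 1.** *Suppose that finitely many triples $(p_i,F_i,G_i)$ satisfy, for all $i,j$,*

$$F_i-F_j-\tfrac12\langle G_i+G_j,p_i-p_j\rangle+\tfrac1{4L_0}\|G_i-G_j\|^2\le\tfrac{L_0}4\|p_i-p_j\|^2.\tag{4}$$

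*Then there is a semialgebraic function $F$ with an $L_0$-Lipschitz gradient such that $F(p_i)=F_i$, $\nabla F(p_i)=G_i$ and*

$$\inf F\ge\min_i\{F_i-\|G_i\|^2/(2L_0)\}.$$

*Moreover, for every $p$ there is a probability vector $\pi$ with $\nabla F(p)=\sum_i\pi_i\big(G_i+L_0(p-p_i)\big)$.*

*Proof.* Put $y_i=p_i-G_i/L_0$ and $\bar y=\sum_i\pi_iy_i$. Minimizing over probability vectors, define

$$F(p)=\min_\pi\Big\{\tfrac{L_0}2\|p-\bar y\|^2+\sum_i\pi_i\Big(F_i-\tfrac{\|G_i\|^2}{2L_0}+\tfrac{L_0}4\|y_i-\bar y\|^2\Big)\Big\}.$$

This function is semialgebraic and obeys the stated lower bound.

The expression in braces equals $L_0\|p-\bar y/2\|^2-\frac{L_0}2\|p\|^2$ plus a linear function of $\pi$. Hence $F+\frac{L_0}2\|\cdot\|^2$ is a Moreau envelope of a polyhedral convex function, so it is convex with a $2L_0$-Lipschitz gradient. It follows that $\nabla F$ is $L_0$-Lipschitz and that $\nabla F(p)=L_0(p-\bar y)$ at a minimizing $\pi$.

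Now take $p=p_i$. The expression is convex in $\pi$ and equals $F_i$ at the $i$th vertex. Its derivative from there toward the $j$th vertex is the right side of (4) minus the left side. The $i$th vertex is therefore a minimizer, which gives the interpolation property. ∎

## 3 Inertial block-randomized mirror descent

**Assumption 1.**

- (i) Each $h_n$ is proper and lower semicontinuous, and $h_n+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.
- (ii) The kernel $\psi$ is $1$-strongly convex and $\nabla\psi$ is $\kappa$-Lipschitz.
- (iii) The loss $f$ is continuously differentiable and $|D_f(A,A')|\le L\sum_nD(A_n,A_n')$.
- (iv) The initial gap $\Delta=\Phi(A^0)-\inf\Phi$ is finite.

**Algorithm 1** (iTableSMD [1] with a constant stepsize). Choose $\eta$ with $q:=\eta L\in(0,1]$, and set $A^{-1}=A^0$. For $k=0,1,\dots$:

1. Draw $n=n_k$ uniformly from $\{1,\dots,N\}$, independently of the past.
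2. Put $x=A_n^k$ and $d=A_n^k-A_n^{k-1}$. Choose $\alpha_k,\beta_k\in[0,1]$, and set $u=x+\alpha_kd$ and $v=x+\beta_kd$.
3. Compute $g=\nabla_nf(A_1^k,\dots,v,\dots,A_N^k)+e_k$, where $e_k$ is the estimation error.
4. Set $A_n^{k+1}=\arg\min_y\{h_n(y)+\langle g,y\rangle+D(y,u)/\eta\}$, and keep the other blocks.

Observe that $d=0$ unless $n_k=n_{k-1}$. The *safeguard at level $\lambda$* is the inequality

$$D(x,v)\le\lambda D(x-d,x).\tag{5}$$

In [1] it is imposed with $\lambda<1/(1+q)$. For the Euclidean kernel and $d\ne0$, it says that $\beta_k^2\le\lambda$.

We assume that each iteration has finitely many random outcomes, as it does under fiber sampling. We also assume that there are $\gamma,V\ge0$ such that, for every $K$,

$$\sum_{k<K}\mathbb E\|e_k\|^2\le\gamma^2\Big(V+\sum_{k<K}\mathbb E\|A^{k+1}-A^k\|^2\Big).\tag{6}$$

Exact gradients satisfy (6) with $\gamma=0$. For a variance-reduced estimator in the sense of [1, Definition 4], summing its mean-square and decay bounds gives (6) with $\gamma^2=2(V_1+V_\Gamma/\tau)$.

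## 4 Threshold analysis

### 4.1 Sufficient conditions

Write $D_k=D(A^k_{n_k},A^{k+1}_{n_k})$ and $d^+=A^{k+1}_{n_k}-A^k_{n_k}$. We start from the one-step estimate underlying [1, Lemma 1].

**Lemma 2.** *Under Assumption 1, with $\eta\rho<1$,*

$$\eta\big(\Phi(A^{k+1})-\Phi(A^k)\big)\le-(1-\eta\rho)D_k+(1+q)D(x,v)+\langle\nabla\psi(u)-\nabla\psi(v)-\eta e_k,\,d^+\rangle.$$

*Proof.* Let $x^+=x+d^+$, and regard $f$ as a function of block $n$ alone. The optimality condition, weak convexity and (2) give

$$\eta h_n(x^+)\le\eta h_n(x)-\eta\langle g,d^+\rangle-(1-\eta\rho)D_k-D(x^+,u)+D(x,u).$$

Two applications of Assumption 1(iii) give

$$\eta f(x^+)\le\eta f(x)+\eta\langle\nabla f(v),d^+\rangle+qD(x^+,v)+qD(x,v).$$

Add these inequalities. Then use $q\le1$ and the following consequence of (2):

$$D(x^+,v)-D(x^+,u)=D(x,v)-D(x,u)+\langle\nabla\psi(u)-\nabla\psi(v),d^+\rangle.\qquad∎$$

We combine this with the averaging idea of Sun et al. [9].

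**Theorem 1.** *Let Assumption 1 and (6) hold. Suppose that, at every iteration,*

$$(1+q)D(x,v)\le S\,D(x-d,x),\qquad\|\nabla\psi(u)-\nabla\psi(v)\|^2\le2G^2D(x-d,x),$$

*where $S,G\ge0$ and $\theta:=1-S/N-2G/\sqrt N-\eta\rho-2\eta\gamma>0$. Then*

$$\sum_{k\ge0}\mathbb ED_k\le\frac{\eta(\Delta+\gamma V)}\theta.$$

*If all $h_n$ vanish, then also*

$$\sum_{k\ge0}\mathbb E\|\nabla f(A^k)\|^2\le\frac{34N\kappa^2(\Delta+\gamma V)}{\theta\eta}.$$

*Proof.* Let $I_k$ be the indicator of $n_k=n_{k-1}$, with $I_0=0$. Then $D(x-d,x)=I_kD_{k-1}$, and the expectation of this quantity is $\mathbb ED_{k-1}/N$.

Put $\Sigma=\sum_{k<K}\mathbb ED_k$ and sum Lemma 2 over $k<K$. Since $\|d^+\|^2\le2D_k$, Cauchy–Schwarz bounds the terms containing $\nabla\psi(u)-\nabla\psi(v)$ by $2G\Sigma/\sqrt N$. By (6), it bounds the error terms by $\eta\gamma(V+2\Sigma)$. The terms $(1+q)D(x,v)$ contribute at most $S\Sigma/N$. Hence $\theta\Sigma\le\eta(\Delta+\gamma V)$.

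Suppose that the $h_n$ vanish. Then $\eta g=\nabla\psi(u)-\nabla\psi(x^+)$. Assumption 1 makes $\nabla f$ Lipschitz with constant $L\kappa$, so

$$\eta\|\nabla_{n_k}f(A^k)\|\le\kappa\|d^+\|+2\kappa\|d\|+\eta\|e_k\|.$$

Square and sum, using (6) and $\eta\gamma<1/2$. This gives

$$\eta^2\sum_{k<K}\mathbb E\|\nabla_{n_k}f(A^k)\|^2\le32\kappa^2\Sigma+2\eta\gamma V.$$

The claim follows because $\mathbb E\|\nabla_{n_k}f(A^k)\|^2=\mathbb E\|\nabla f(A^k)\|^2/N$. ∎

**Corollary 1.** *Let Assumption 1 and (6) hold, with $\eta\rho+2\eta\gamma\le1/8$. Theorem 1 applies with $\theta\ge1/8$ in each of the following cases.*

*(a) For all $k$, $\ \kappa\beta_k^2\le N/8$ and $\kappa|\alpha_k-\beta_k|\le\sqrt N/8$.*

*(b) $N\ge2$, the safeguard holds at a level $\lambda\le1/(1+q)$, and for all $k$,*

$$\kappa(\alpha_k-\beta_k)\le\sqrt N/8,\qquad\kappa(\beta_k-\alpha_k)\le\max\{\sqrt N/8,\ \beta_kN/64\}.$$

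*Proof.* By (3), we may take $S=N/4$ in case (a). In case (b) we may take $S=1\le N/2$. Whenever $\kappa|\alpha_k-\beta_k|\le\sqrt N/8$, the second hypothesis of Theorem 1 holds with $G=\sqrt N/8$.

It remains to treat case (b) when $0<\kappa(\beta_k-\alpha_k)\le\beta_kN/64$. Here $u$ lies on the segment from $v$ to $x$. By (3), convexity of $D(\cdot,v)$ and (5),

$$\|\nabla\psi(u)-\nabla\psi(v)\|^2\le2\kappa D(u,v)\le2\kappa\,\frac{\beta_k-\alpha_k}{\beta_k}\,D(x,v)\le\frac{2N}{64}D(x-d,x).$$

So $G=\sqrt N/8$ works here too. ∎

### 4.2 Construction of the hard instances

In our instances $h_n=0$ and $f$ depends only on the first block. That block slides down a unit slope and loses $\mathcal O(1)$ in objective value per update. Each update also moves a fresh pair of coordinates near a thin region in which the kernel is stiff. If the next update carries momentum, which happens with probability $1/N$, extrapolation crosses that region and the objective gains a large multiple of $N$. The gains outweigh the losses.

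The use of fresh coordinates to offset descent is borrowed from [17], where they are driven by gradient noise. Here they are driven by the interaction of inertia with the kernel.

**Parameters.** Fix $q\in(0,1]$, $\bar\alpha\in[0,1)$ and $\vartheta\in(0,1]$. The sufficiently large constant $C$, and all constants hidden in $\mathcal O(\cdot)$, depend only on these three numbers. Take $\eta=1$ and constant weights $\alpha\in[0,\bar\alpha]$ and $\beta\in[0,1]$. Let $\kappa\ge CN$, and set

$$B=\frac1{1-\bar\alpha},\quad L_0=\frac q{12},\quad\Gamma=2N(B+1),\quad J=\sqrt{\frac{32\Gamma}{L_0}},\quad\delta=\sqrt{\frac\vartheta{4B}},\quad s_0=\frac{L_0\delta}{8\sqrt B}.$$

We treat two cases. The first has a special subcase, used for the safeguard.

- **Case I:** $\kappa|\alpha-\beta|\ge C\sqrt N$.
- **Case I\*:** $\kappa(\alpha-\beta)\ge C\sqrt N$ or $\kappa(\beta-\alpha)\ge C\max\{\sqrt N,\beta N\}$.
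- **Case II:** $\kappa\beta^2\ge CN$ and $|\alpha-\beta|\le\min\{\beta/2,\,1/(2B)\}$.

Take $s=s_0$, except in Case I\* with $\beta>\alpha$, where $s=\min\{s_0,\ \vartheta L_0/(32B\beta J)\}$. In Case I, set

$$\mu=\frac\kappa{24},\qquad\omega=\frac J{L_0\mu},\qquad R_1=\omega\sqrt\mu,\qquad(R_0,\omega_0)=\begin{cases}(\delta,\beta s),&\beta B>1/2,\\(0,1),&\text{otherwise.}\end{cases}$$

In Case II, set $R_1=0$ and $(R_0,\omega_0)=(J,\ s\min\{\alpha,\beta\})$. In both cases let $\sigma=L_0R_1$.

In Case I we have $\omega=\mathcal O(\sqrt N/\kappa)$, $R_1=\mathcal O(\sqrt{N/\kappa})$ and $R_0/\omega_0=\mathcal O(\sqrt N)$. In Case II, $R_0/\omega_0=\mathcal O(\sqrt N/\beta)$. Also $1/s=\mathcal O(1)$, except for the special choice of $s$, where $1/s=\mathcal O(\max\{1,\beta\sqrt N\})$. Thus, for large $C$, we have $(R_0/\omega_0)^2\le\kappa/2$, and in Case I

$$R_1\le\delta/5,\qquad\mu\ge\max\{4B,\,2/L_0\},\qquad3\omega\le s|\alpha-\beta|.\tag{7}$$

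**The kernel.** Define two continuously differentiable functions that vanish for $t\le0$.

- $H(t)=t^2/2$ on $[0,1]$, and $H(t)=t-1/2$ for $t\ge1$.
- $U(t)=2t^2$ on $[0,\frac12]$, $U(t)=1-2(1-t)^2$ on $[\frac12,1]$, and $U(t)=1$ for $t\ge1$.

For $z=(a,b)\in\mathbb R^2$, let

$$\chi_0(z)=R_0^2\,H\Big(\frac{a-s}{\omega_0}\Big),\qquad\tau_0(z)=R_0\,U\Big(\frac{a-s}{\omega_0}\Big).$$

In Case II let $\chi_1=\tau_1=0$. In Case I let $\iota=\operatorname{sign}(\alpha-\beta)$ and

$$\ell(z)=b+\omega H\Big(\frac{\iota\,(a-(1+\beta)s)}\omega\Big),\qquad\chi_1=16\mu\omega^2H\Big(\frac{\ell+2\omega}{4\omega}\Big),\qquad\tau_1=R_1U\Big(\frac{\ell+\omega}{2\omega}\Big).$$

Given a horizon $K$, a block is a vector $x=(w,z_1,\dots,z_{K+1})\in\mathbb R^{2K+3}$, with $z_i=(a_i,b_i)$. Define the kernel and a lifting map by

$$\psi(x)=\tfrac12\|x\|^2+\sum_i(\chi_0+\chi_1)(z_i),\qquad\Lambda(x)=\Big(x,\ \big(\tau_0(z_i),\tau_1(z_i)\big)_i\Big).$$

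We write $t_{r,i}$ for the lifted coordinate that holds $\tau_r(z_i)$. The loss will have the form $f=F\circ\Lambda$.

**Lemma 3.** *The kernel $\psi$ satisfies Assumption 1(ii). If dots denote derivatives along a line, then, except at finitely many points of the line,*

$$\dot\tau_r^2\le4\ddot\chi_r,\qquad R_r|\ddot\tau_r|\le4\ddot\chi_r\qquad(r=0,1).$$

*Proof.* All the functions are continuously differentiable and piecewise polynomial along lines.

For $r=0$, we have $\ddot\chi_0=(R_0/\omega_0)^2\dot a^2$ on the strip $s<a<s+\omega_0$. Outside its closure, $\ddot\chi_0$, $\dot\tau_0$ and $\ddot\tau_0$ vanish. The inequalities follow from $|U'|\le2$ and $|U''|\le4$.

For $r=1$ in Case I, we have $\dot\ell^2\le2\|\dot z\|^2$ and $0\le\ddot\ell\le\dot a^2/\omega$. As a function of $\ell$, the first derivative of $\chi_1$ lies in $[0,4\mu\omega]$ and the second in $[0,\mu]$. Hence $0\le\ddot\chi_1\le6\mu\|\dot z\|^2$. The derivatives of $\tau_1$ vanish when $|\ell|>\omega$. When $|\ell|\le\omega$,

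$$\dot\tau_1^2\le\mu\dot\ell^2,\qquad R_1|\ddot\tau_1|\le\mu\dot\ell^2+\mu\omega\ddot\ell\le\ddot\chi_1.$$

Finally, $\|\dot x\|^2\le\ddot\psi\le(1+\kappa/2+\kappa/4)\|\dot x\|^2\le\kappa\|\dot x\|^2$. ∎

**The trajectories.** We first prescribe the gradients and then find a loss that has them. Write $\mathbf e_c$ for the unit vector of a coordinate $c$. Define the force at time $j$ by

$$\phi_j(x)=\mathbf e_w+s\,\mathbf e_{a_{j+1}}+\sigma\nabla_x\big[\tau_1(z_j)\big],$$

omitting the last term when $j=0$. A *history* is a binary sequence $m_1,m_2,\dots$, and we set $m_0=0$. Starting from $x^0=d^0=0$, a history determines

$$\nabla\psi(x^{j+1})=\nabla\psi(x^j+m_j\alpha d^j)+\phi_j(x^j+m_j\beta d^j),\qquad d^{j+1}=x^{j+1}-x^j.\tag{8}$$

**Lemma 4.** *For $j\ge1$, the $w$-coordinate of $d^j$ lies in $[1,B]$. The pair $z_i$ equals $0$ before time $i$ and equals $(s,0)$ at time $i$. Its displacement at a time $j\ge i+1$ is $\zeta y_i$, where $\zeta=\prod_{l=i+1}^{j-1}(m_l\alpha)\le\alpha^{j-1-i}$ and $y_i$ is given below.*

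| | $m_i=1$ | $m_i=0$ |
|---|---|---|
| Case I, $\alpha>\beta$ | $(\alpha s,J)$ | $(0,J/(1+\mu))$ |
| Case I, $\beta>\alpha$ | $(\alpha s,J)$ | $0$ |
| Case II | $(\alpha s,0)$ | $0$ |

*Proof.* The recursion separates over $w$ and the pairs $z_i$. For $w$ it reads $d_w^{j+1}=1+m_j\alpha d_w^j$. When the force on a pair is zero, that pair moves to its $\alpha$-extrapolated position. The force on $z_i$ can be nonzero only in updates $i-1$ and $i$, so it suffices to examine these.

In Case II, $\nabla\chi_0=0$ for $a\le s$, and update $i$ exerts no force on $z_i$. The claims follow.

In Case I, consider

$$\Omega=\{(a,b):\ \iota\,(a-(1+\beta)s)\ge3\omega,\ b\ge0\}.$$

On $\Omega$ the function $\ell$ is affine and exceeds $2\omega$. So $\nabla\chi_1$ is constant there, and $\nabla\tau_1=0$. By (7), $\Omega$ contains $((1+\alpha)s,0)$. If $\beta>\alpha$, it also contains $(0,0)$ and $(s,0)$. If $\alpha>\beta$, then $\ell=b$ for all $a\le(1+\beta)s$. In both situations $\nabla(\chi_0+\chi_1)$ has the same value at $(0,0)$ and $(s,0)$. Update $i-1$ therefore moves $z_i$ to $(s,0)$.

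Suppose that $m_i=1$. The force is evaluated at $((1+\beta)s,0)$, where $\ell=0$ and $\nabla\ell=(0,1)$. It equals $(0,\sigma R_1/\omega)=(0,J)$. Both $((1+\alpha)s,0)$ and $((1+\alpha)s,J)$ lie in $\Omega$, and $\chi_0$ depends only on $a$. The second point thus solves (8).

Suppose that $m_i=0$. If $\beta>\alpha$, the force at $(s,0)\in\Omega$ is zero. If $\alpha>\beta$, the force is again $(0,J)$, but the curvature in $b$ is $1+\mu$ for $|b|\le2\omega$. Since $J/(1+\mu)\le L_0\omega\le2\omega$, the new point is $(s,J/(1+\mu))$. ∎

**The loss.** Call a history *good up to $j$* if

$$m_1+\dots+m_i\ge\frac i{2N}-3\qquad\text{for all }i\le j.$$

For $0\le j\le K$, the *recorded points of time $j$* are the points $x^j$ and $\bar x^j=x^j+\beta d^j$, taken over all histories that are good up to $j-1$. There are finitely many of them.

**Lemma 5.** *There is a continuously differentiable semialgebraic function $f$ with the following properties.*

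- *(i) $|D_f|\le qD_\psi$ everywhere.*
- *(ii) $f(0)=0$ and $\inf f\ge-4\Gamma-1/L_0$.*
- *(iii) At every recorded point $x$ of time $j$, $\nabla f(x)=-\phi_j(x)$ and $f(x)\ge j-4\Gamma$.*

*Proof.* We apply Lemma 1 to the lifts $p=\Lambda(x)$ of the recorded points.

*Step 1: the data.* By Lemma 4, each pair with $i<j$ at a recorded point of time $j$ has the form $(s,0)+\nu y_i$ with $1\le\nu\le B+1$. All coordinates $a_i$ lie in $[0,2Bs]$.

Call $b_i$ the *marker* of pair $i$ in Case I, and call $t_{0,i}$ its marker in Case II. Each marker is either at least $J$ or at most $J/2$. In Case I this uses $\mu\ge4B$. Let $\Pi(p)$ be the set of indices whose marker is at least $J$. At time $j$ this set is $\{1\le i<j:m_i=1\}$, except that it also contains $j$ at the point $\bar x^j$ in Case II when $j\ge1$. For any two lifted recorded points,

$$\|p-p'\|^2\ge\frac{J^2}4\,|\Pi(p)\,\triangle\,\Pi(p')|.\tag{9}$$

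Put $g_j=-s\,\mathbf e_{a_{j+1}}-\sigma\,\mathbf e_{t_{1,j}}$, omitting the last term when $j=0$. At a point of time $j$, prescribe

$$F(p)=-w(p)+\Gamma|\Pi(p)|+\langle g_j,p\rangle,\qquad\nabla F(p)=-\mathbf e_w+g_j.$$

*Step 2: points of different times are at least $\delta$ apart.* Let $p$ have time $i$ and let $p'$ have time $j>i$. By (9), we may assume that $\Pi(p)=\Pi(p')$. The two histories then agree before index $i$, so they share $x^i$ and $d^i$. Also $w(p')\ge w(x^i)+1$. This settles the case $p=\Lambda(x^i)$, which includes $i=0$.

Let $p=\Lambda(\bar x^i)$ with $i\ge1$. In Case I, the history of $p'$ has $m_i=0$. If $\beta B\le1/2$, then $w(p')-w(p)\ge1/2$. If $\beta B>1/2$, then $t_{0,i}$ equals $\delta$ at $p$ and $0$ at $p'$. In Case II, the history of $p'$ has $m_i=1$, and so

$$w(p')-w(p)\ge1+(\alpha-\beta)d_w^i\ge1/2.$$

Since $\delta\le1/2$, the claim follows.

*Step 3: the interpolation inequalities.* For points $p,p'$ of times $i,j$, the left side of (4) equals

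$$\Gamma\big(|\Pi(p)|-|\Pi(p')|\big)+\tfrac12\langle g_i-g_j,p+p'\rangle+\tfrac1{4L_0}\|g_i-g_j\|^2.$$

By (9) and the choice of $J$, the first term is at most $\frac{L_0}8\|p-p'\|^2$. The other two vanish when $i=j$. When $i\ne j$, their sum is at most

$$2Bs^2+\sigma R_1+\frac{s^2+\sigma^2}{2L_0}\le L_0\delta^2\Big(\frac1{32}+\frac1{128}+\frac3{50}\Big)\le\frac{L_0}8\|p-p'\|^2.$$

Thus (4) holds. Let $F$ be the function from Lemma 1, and set $f=F\circ\Lambda$.

*Step 4: values and gradients.* The chain rule gives $\nabla f=-\phi_j$ at recorded points of time $j$. We have $f(0)=0$. At a recorded point of time $j\ge1$, we have $w\le B(j+1)$ and $a_{j+1}=0$. Hence

$$f\ge-B(j+1)+\Gamma\Big(\frac{j-1}{2N}-3\Big)-\sigma R_1\ge j-4\Gamma.$$

The prescribed gradients of $F$ have squared norm at most $2$. Lemma 1 now gives (ii).

*Step 5: relative smoothness.* The coordinate $t_{r,i}$ lies in $[0,R_r]$ on the whole image of $\Lambda$. The corresponding component of every prescribed gradient is at most $L_0R_r$ in absolute value. The gradient formula in Lemma 1 therefore gives

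$$|\partial F/\partial t_{r,i}|\le2L_0R_r\quad\text{on the image of }\Lambda.$$

Along any line, $\dot f$ is locally Lipschitz. By Lemma 3, almost everywhere on the line,

$$|\ddot f|\le L_0\Big(\|\dot x\|^2+\sum_{r,i}\dot\tau_r(z_i)^2\Big)+2L_0\sum_{r,i}R_r|\ddot\tau_r(z_i)|\le12L_0\ddot\psi=q\ddot\psi.$$

Integrating twice proves (i). ∎

The next lemma shows that the safeguard does not detect the construction.

**Lemma 6.** *In Case I\*, every history satisfies, for $1\le j\le K$,*

$$D(x^j,\bar x^j)\le(\beta^2+\vartheta)\,D(x^{j-1},x^j).$$

*Proof.* The quadratic part of $\psi$ contributes $\beta^2\|d^j\|^2/2$ to the left side. Moreover, $D(x^{j-1},x^j)\ge\|d^j\|^2/2\ge1/2$. It suffices to show that the terms $\chi_0$ and $\chi_1$ each contribute at most $\vartheta/8$ in total.

By Lemma 4, the displacement of $a_i$ at time $j\ge i$ is at most $\alpha^{j-i}s$. If $R_0\ne0$, the curvature of $\chi_0$ is at most $\delta^2/(\beta s)^2$. So the terms $\chi_0$ contribute at most $B\delta^2/2=\vartheta/8$.

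Suppose that $\alpha>\beta$. The gradient of $\chi_1$ is constant on the extrapolation segment of pair $j$. It is also constant on the segment of each earlier pair with $m_i=1$, because that segment lies in $\Omega$. A pair with $m_i=0$ moves only in $b$, and it contributes at most

$$\frac\mu2\Big(\frac{\zeta J}{1+\mu}\Big)^2\le\frac{\zeta^2L_0^2R_1^2}2\le\frac{\alpha^{j-1-i}\delta^2}2.$$

These bounds sum to at most $\vartheta/8$.

Suppose that $\beta>\alpha$. Earlier pairs with $m_i=0$ do not move. On the segment of any other pair, either $b$ is constant or $\ell\ge J\ge2\omega$. In the second situation $\partial_b\chi_1$ is constant. Everywhere, $\partial_a\chi_1\in[-4\mu\omega,0]$. Pair $i$ thus contributes at most $4\mu\omega\beta\alpha^{j-i}s$. The total is at most $4J\beta sB/L_0$, which is at most $\vartheta/8$ by the choice of $s$. ∎

### 4.3 Necessary conditions

**Theorem 2.** *For every $q\in(0,1]$, $\bar\alpha\in[0,1)$ and $\vartheta\in(0,1]$, there is a constant $C$ with the following property. Let $N\ge1$, $\kappa\ge CN$, $\alpha\in[0,\bar\alpha]$ and $\beta\in[0,1]$. Suppose that*

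$$\kappa|\alpha-\beta|\ge C\sqrt N\qquad\text{or}\qquad\kappa\beta^2\ge CN.$$

*Then, for all $\eta,\varepsilon>0$ and every horizon $K$, there are semialgebraic $f$ and $\psi$, with blocks of dimension $2K+3$, such that:*

*(i) Assumption 1 holds with $h_n=0$, $L=q/\eta$, $A^0=0$ and $\Delta\le CN\eta\varepsilon^2$.*

*(ii) With probability at least $0.9$, Algorithm 1 with exact gradients and constant weights $\alpha,\beta$ satisfies, for all $0\le k\le K$,*

$$\|\nabla f(A^k)\|\ge\varepsilon,\qquad f(A^k)-f(A^0)\ge\eta\varepsilon^2\Big(\frac k{2N}-CN\Big).$$

*(iii) If $\kappa(\alpha-\beta)\ge C\sqrt N$ or $\kappa(\beta-\alpha)\ge C\max\{\sqrt N,\beta N\}$, the instance can be chosen so that, on the same event, the safeguard holds at level $\beta^2+\vartheta$ in every iteration $k<K$.*

*Proof.* Replacing $f$ by $\eta\varepsilon^2f(\cdot/(\eta\varepsilon))$ and $\psi$ by $(\eta\varepsilon)^2\psi(\cdot/(\eta\varepsilon))$ reduces the claim to $\eta=\varepsilon=1$.

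Let $C_1$ be the constant of Section 4.2, and take $C\ge\max\{C_1,4C_1^2,2BC_1\}$. If $\kappa|\alpha-\beta|\ge C_1\sqrt N$, we are in Case I. Otherwise $\kappa\beta^2\ge CN$, and

$$|\alpha-\beta|<\frac{C_1\sqrt N}\kappa\le\min\Big\{\frac\beta2,\frac1{2B}\Big\},$$

so we are in Case II. The hypothesis of (iii) puts us in Case I\*.

Use the kernel of Lemma 3 in every block, and apply the loss of Lemma 5 to the first block. The other blocks never move. Since $\Gamma=\mathcal O(N)$, part (i) follows after increasing $C$.

Let $k_0<k_1<\cdots$ be the iterations that draw the first block. For $j\ge1$, let $m_j$ be the indicator of $k_j=k_{j-1}+1$. These indicators are independent Bernoulli variables with mean $1/N$.

For any independent Bernoulli variables $\xi_l$ with this mean, $\mathbb Ee^{-\xi_l}\le e^{-1/(2N)}$. Hence $\exp\big(i/(2N)-\sum_{l\le i}\xi_l\big)$ is a nonnegative supermartingale. Its maximal inequality gives

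$$\mathbb P\Big(\sum_{l\le i}\xi_l\ge\frac i{2N}-3\ \text{ for all }i\Big)\ge1-e^{-3}.$$

Apply this both to the $m_j$ and to the indicators of $n_k=1$. With probability at least $1-2e^{-3}>0.9$, the history is good up to every index, and the number $j(k)$ of first-block updates before iteration $k$ satisfies

$$\frac k{2N}-3\le j(k)\le k\quad\text{for all }k.$$

On this event, Lemma 5(iii) and induction show that the updates of the first block follow (8). Thus $A_1^k=x^{j(k)}$ for $k\le K$. At these points $\partial f/\partial w=-1$ and $f\ge j(k)-4\Gamma$. This proves (ii), after increasing $C$ again.

Finally, (5) is trivial when $d=0$. In all other iterations it follows from Lemma 6. ∎

**Remark 1.** Neither $\Delta$ nor $L$ nor $\kappa$ depends on $K$ in Theorem 2. So no iteration bound in terms of $N,L,\kappa,\Delta$ and $\varepsilon$ can hold beyond the thresholds, even for the best iterate. Parts (i) and (ii) match Corollary 1(a). Part (iii) matches Corollary 1(b) whenever $\lambda\ge\beta^2+\vartheta$. In that case a backtracking rule that accepts $\beta$ when it passes the test leaves the failing run unchanged.

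**Remark 2.** Consider the limiting weights $(\alpha,\beta)=(3/5,4/5)$ of the experiments in [1], with $N=3$. For every fixed $q$, these constant weights lie in the failure region for all large $\kappa$. If $q<9/16$, then $\beta^2<1/(1+q)$. They then fail even under the safeguard, at any level $\lambda\in(\beta^2,1/(1+q))$.

## 5 Explicit examples

### 5.1 A convex cycle in dimension one

Take $N=1$, $\eta=L=1$, $\beta=0$, $0<\alpha\le1/2$ and $\kappa\ge2/\alpha$. Let $\psi$ and $f$ be even, continuously differentiable functions with

$$(\psi'',f'')=(\kappa,\ 2/\alpha)\ \text{ on }|x|<\alpha/2,\qquad(\psi'',f'')=(1,\ \alpha(1+\alpha))\ \text{ on }|x|>\alpha/2.$$

Then $f$ is strongly convex and $f''\le\psi''$. The safeguard holds trivially, because $\beta=0$.

Start from $x^{-1}=-1-\alpha/2$ and $x^0=-\alpha/2$; distinct initial points are allowed in [1]. The first center is $u=\alpha/2$, and $f'(x^0)=-1$. Hence $x^1=1+\alpha/2$. The next center is $x^1+\alpha(1+\alpha)$, and $f'(x^1)=1+\alpha(1+\alpha)$. Hence $x^2=\alpha/2$.

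Thus $(x^1,x^2)=-(x^{-1},x^0)$, and the iterates have period four. For one block, the constant $1/2$ in the condition $\kappa|\alpha-\beta|<1/2$ therefore cannot be raised above $2$, even for convex losses.

### 5.2 The entropy kernel

Let $0\le\alpha<\beta\le1$, $\eta=1$ and $q\in(0,1]$. Give the first block two positive coordinates $(w,a)$, and let

$$\psi=w\log w+a\log a,\qquad f=gw+q\big(a\log(a/c)-a+c\big),$$

with $g,c>0$. This loss is convex and nonnegative, and $0\le D_f\le qD_\psi$. For small $\xi>0$, choose

$$r=\frac\beta{1+\beta}+\xi,\qquad w_0=1,\qquad a_0=\xi^{q/2},\qquad c=a_0r^{1/q}.$$

With probability $N^{-2}$, the first two iterations both draw this block. The first gives $w_1=e^{-g}$ and $a_1=ra_0$. In the second, the extrapolated $a$-coordinates satisfy

$$v_a=(1+\beta)\xi a_0,\qquad u_a\ge\frac{\beta-\alpha}{1+\beta}\,a_0.$$

Both are positive, and so are the extrapolated $w$-coordinates when $g$ is small. The update gives

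$$a_2=u_a(c/v_a)^q=u_a\,r\,\big((1+\beta)\xi\big)^{-q},$$

which grows at least as fast as a constant times $\xi^{-q/2}$ as $\xi\to0$. So $f(A^2)\to\infty$ on this event, while $f(A^0)\to g$.

The $a$-coordinate contributes only $\mathcal O(\xi^{q/2}\log(1/\xi))$ to the left side of (5). The ratio of the two $w$-contributions in (5) tends to $\beta^2$ as $g\to0$. Given $\lambda>\beta^2$, fix a small $g$ and then let $\xi\to0$. The safeguard holds in both iterations and $\Delta\le1$, but $\mathbb Ef(A^2)$ is arbitrarily large.

## 6 Conclusion

For a fixed value of $\eta L$, for $\alpha$ bounded away from one and for large $\kappa/N$, we determined the admissible inertial weights of block-randomized mirror descent up to constant factors, with and without the safeguard. The dependence on the number of blocks in [1] can be improved. The inverse dependence of the gap $|\alpha-\beta|$ on $\kappa$ cannot.

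We have not determined the sharp dependence on $\eta L$, or the thresholds when $\kappa=\mathcal O(N)$. Theorem 2 uses constant weights, nonconvex losses and a dimension proportional to the horizon. Whether the same thresholds hold in fixed dimension, or for tensor decomposition losses, remains open.
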